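# Step-Size Thresholds for Muon-Type Spectral Optimizers with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon moves a weight matrix along a spectral transform of its momentum. Without momentum, Jawanpuria, Garai, and Mishra proved that an update with gain at most $C$ converges linearly on a strongly convex quadratic whenever $u=\alpha CL<2$, where $\alpha$ is the step size and $L$ the largest curvature. We extend their theorem to every momentum parameter $\beta\in[0,1)$, where it splits into three statements. (i) A gain bound alone gives a threshold of order $1-\beta$. This order is sharp even for the Newton–Schulz update of Muon with its normalization offset, for which we construct periodic orbits. (ii) A fixed $C$-Lipschitz function of the singular values keeps the whole range $u<2$. (iii) If that function is also nondecreasing, the exact threshold under Nesterov momentum is $2(1+\beta)/((1-\beta)(1+2\beta))$. In the last case we also prove a global accelerated rate on every smooth strongly convex objective, which replaces the condition number in the momentum-free bound by its square root.

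## 1. Introduction

Muon [1] is an optimizer for the weight matrices of neural networks. It averages past gradients and pushes the singular values of the average towards one by a few Newton–Schulz (NS) stages. The reference implementation uses Nesterov momentum with $\beta=0.95$.

Its variants differ in how they treat the singular values. The reference implementation divides the input by its Frobenius norm plus an offset $\varepsilon$, and then applies a polynomial that is not monotone. Other variants divide by a constant and use the classical monotone polynomials [6], or clip the singular values [7]. All of them have a bounded *gain*, meaning that no singular value is amplified by more than some constant $C$.

Jawanpuria, Garai, and Mishra [2, Theorem 1] show that without momentum this property suffices: on a quadratic with largest curvature $L$, a constant step size $\alpha$ gives linear convergence when $u:=\alpha CL<2$. They leave momentum open, and two papers have since treated it. For the normalized NS iteration, Li and Tan [3] prove global convergence when $u\le(1-\beta)/4$. Under Nesterov momentum they prove local stability when $u$ is below

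$$u_\star:=\frac{2(1+\beta)}{(1-\beta)(1+2\beta)},$$

and they note the gap of order $(1-\beta)^{-2}$ between the two ranges. Beretti et al. [4] prove an accelerated rate for initializations near the minimizer. These results do not say where in the gap global convergence ends, or whether acceleration can be global.

We show that both ends of the gap occur, and that the structure of the update decides between them.

- **Bounded gain.** The theorem of [2] extends to every $\beta$ and every smooth strongly convex objective, with a threshold of order $1-\beta$ (Theorem 1). For this class the threshold is optimal up to an absolute constant (Proposition 2).
- **Bounded slope.** If one $C$-Lipschitz function is applied to each singular value, then $u<2$ suffices on quadratics for every $\beta$ (Theorem 3).
- **Monotone shapings.** If that function is nondecreasing, the local threshold $u_\star$ is the exact global threshold on quadratics (Theorem 4). Nesterov momentum then accelerates from every starting point (Theorem 5).
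- **Nonconvergence.** As $\beta\to1$, the normalized NS iteration of Muon has periodic orbits on well-conditioned quadratics already at $u=O(1-\beta)$, for every $\varepsilon>0$ (Theorem 6).

All proofs are in the appendix.

## 2. Problem Setting and Momentum Iteration

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|Y\|_A^2=\langle Y,AY\rangle$.

**Objective.** The function $f:\mathbb R^{d\times n}\to\mathbb R$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has minimum $f(X_\star)=0$. By a *quadratic* we mean the model of [2],

$$f(X)=\tfrac12\|X-X_\star\|_H^2,\qquad H\succ0,\quad L=\lambda_{\max}(H),\quad \mu=\lambda_{\min}(H).$$

**Spectral updates.** For a thin SVD $N=U\operatorname{diag}(\sigma_i)V^\top$, a spectral update is $\Phi(N)=U\operatorname{diag}(g_i)V^\top$, where each $g_i>0$ is a function of the singular values and $\Phi(0)=0$. Its gains are the ratios $g_i/\sigma_i$. We assume that they are bounded away from zero on bounded sets.

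A *fixed shaping* has $g_i=h(\sigma_i)$ with $h(0)=0$. The *normalized NS iteration* has $g_i=p(\sigma_i/(\|N\|+\varepsilon))$, where $\varepsilon>0$ and $p$ is an odd polynomial, positive on $(0,1]$, with $p'(0)>0$. Its gains are at most $C=C_p/\varepsilon$, where $C_p=\sup_{0<x\le1}p(x)/x$.

**Momentum.** With $G_t=\nabla f(X_t)$, the iteration is

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad N_t=\nu M_t+(1-\nu)G_t,\qquad X_{t+1}=X_t-\alpha\Phi(N_t).\tag{1}$$

Here $\nu=1$ is heavy-ball momentum and $\nu=\beta$ is Nesterov momentum. A statement that does not specify $\nu$ covers both. We say that (1) *converges linearly* if $\|X_t-X_\star\|$ decays geometrically from every initial state $(X_0,M_{-1})$, with constants that may depend on that state.

**Table 1.** Guaranteed ranges of $u=\alpha CL$ on quadratics under Nesterov momentum. Fixed scale means $h(\sigma)=p(\min\{\sigma/\varepsilon,1\})$. In every row, $C$ is the supremum of the gain, as in [2].

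| Update | Range | Value at $\beta=0.95$ |
|---|---|---|
| Normalized NS, by [3] | $u\le(1-\beta)/4$ | 0.0125 |
| Normalized NS, or any bounded gain | $u<2(1-\beta)/(1-\beta+2\beta^2)$ | 0.054 |
| Muon's polynomial at a fixed scale | $u<2$ | 2 |
| Clipping, $\tanh$, $\sigma/\sqrt{\sigma^2+\varepsilon^2}$, classical NS at a fixed scale | $u<u_\star$ (exact) | 26.9 |

## 3. Bounded Gain

We first keep the hypothesis of [2] on the update. The input $N_t$ lags behind the gradient by $\tau:=\nu\beta/(1-\beta)$ steps on average, and this lag enters the threshold. Put

$$\bar V=f(X_0)+\frac{\nu\beta}{L}\|G_0-M_{-1}\|^2,\qquad B=\max\Big\{\sqrt{2L\bar V},\ \|M_{-1}\|\Big\}.$$

**Theorem 1 (Bounded gain with momentum).** *Let all gains lie in $[c,C]$, with $c>0$, whenever $0<\|N\|\le B$. If $\bar u:=(1+2\tau)u<2$, then*

$$f(X_t)\le q^t\,\bar V,\qquad q=1-\frac{u(2-\bar u)}{k_\beta}\cdot\frac{c\mu}{CL},$$

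*where $k_0=1$ and $k_\beta=10$ for $\beta>0$.*

For $\beta=0$, $M_{-1}=0$, and a quadratic $f$, this gives the threshold, the radius $B$, and the factor $q$ of [2, Theorem 1]. The range is at least four times that of [3]. The condition can be written as $1/u>\frac12+\sum_{j\ge1}\nu\beta^j$, and it has a converse of the same form.

**Proposition 2 (Divergence under a bounded gain).** *Let $f(x)=Lx^2/2$ on $\mathbb R$, $X_0\ne0$, and $M_{-1}=0$. If*

$$\frac1u<\frac12+\sum_{j\ge1}\Big(\nu\beta^j-\frac12\Big)_+,$$

*then there are $c>0$ and a smooth fixed shaping with all gains in $[c,C]$ for which the iterates are unbounded.*

The ratio of the two thresholds is continuous in $\beta$. It equals $1$ at $\beta=0$ and tends to $2/(1-\ln2)\approx6.5$ as $\beta\to1$, so it is bounded. For Nesterov momentum with $\beta=0.95$, divergence is possible at $u=0.36$. Larger step sizes therefore require information beyond the gain.

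## 4. Bounded Slope

A continuous fixed shaping is the gradient of the potential

$$\phi(N)=\sum_i\int_0^{\sigma_i}h(x)\,dx.$$

The potential lets us account for the energy stored in the momentum, which removes the penalty for the lag.

**Theorem 3 (A threshold independent of momentum).** *Let $f$ be a quadratic and let $h$ be $C$-Lipschitz. If $u<2$, then (1) converges linearly for every $\beta\in[0,1)$.*

For Muon's polynomial at a fixed scale, the Lipschitz constant equals the gain bound $C_p/\varepsilon$ (Appendix G). This update therefore keeps the entire step-size range of [2].

## 5. Monotone Shapings

When $h$ is nondecreasing, the potential is convex, and Nesterov momentum enlarges the range.

**Theorem 4 (Exact threshold).** *Let $\nu=\beta\in[0,1)$, and let $h$ be nondecreasing and $C$-Lipschitz.*

*(a) If $u<u_\star$, then (1) converges linearly on every quadratic.*

*(b) If $u>u_\star$, and $h$ is bounded with $h'(0)=C$, then (1) has a two-cycle on every quadratic.*

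*(c) On every smooth strongly convex objective, (1) converges linearly if*

$$u<u_\circ:=\frac{2(1+\beta)(1+2\theta)}{(1-\beta)(1+\theta+\beta)^2},\qquad\theta=\min\big\{\beta,\sqrt{1-\beta^2}\big\}.$$

*Here $u_\circ=u_\star$ for $\beta\le1/\sqrt2$, and $u_\circ\ge\frac34u_\star$ for all $\beta$.*

Parts (a) and (b) apply to every bounded concave shaping with a finite slope at zero, and so to the last row of Table 1. The threshold is independent of the dimension and the condition number. At $\beta=0.95$ we have $u_\circ\approx24.8$ and $u_\star\approx26.9$.

The larger step sizes also give a better rate.

**Theorem 5 (Global acceleration).** *Let $\nu=\beta$ and $M_{-1}=0$. Let $h$ be nondecreasing and $C$-Lipschitz, with $h(\sigma)\ge c\sigma$ for $0\le\sigma\le\sqrt{6Lf(X_0)}$ and $0<c\le C$. If*

$$0<1-\beta\le\frac15\sqrt{\frac{c\mu}{CL}},\qquad u=\frac1{1-\beta},$$

*then on every smooth strongly convex objective and for all $t\ge0$,*

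$$f(X_t)\le4\Big(1+\frac{1-\beta}{13}\Big)^{-t}f(X_0).$$

At the largest permitted $1-\beta$, the relative loss is at most $\epsilon$ once $t\ge66\sqrt{CL/(c\mu)}\,\ln(4/\epsilon)$. The bound of [2, Theorem 1] needs order $(CL/(c\mu))\ln(1/\epsilon)$ steps. Our interval for $c$ is $\sqrt3$ times longer than theirs, which lowers $c$ by at most that factor since $h$ is nondecreasing. No positive lower bound on the slope of $h$ is needed, so clipping is covered.

## 6. Nonconvergence at Small Step Size

The normalized NS iteration is not a fixed shaping, because the Frobenius norm couples its singular values. Proposition 2 does not limit it either, since that proposition uses a shaping built for the purpose. We now show that the coupling can feed energy into an oscillation.

**Theorem 6 (Periodic orbits of Muon).** *Let $\Phi$ be the normalized NS iteration, and suppose that $p'$ changes sign in $(0,1/\sqrt2)$. There are $K<\infty$ and $\beta_0<1$, depending only on $p$, with the following property. For all $\beta\in[\beta_0,1)$, $\alpha>0$, and $\varepsilon>0$, there is a quadratic on $\mathbb R^{4\times2}$ with*

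$$L/\mu\le2,\qquad u=\alpha C_pL/\varepsilon\le K(1-\beta),$$

*on which (1) has a nonconstant periodic orbit.*

The hypothesis holds for the quintic of [1] at every depth (Appendix G). Appending a row with zero error and a larger curvature preserves the orbit, so periodic orbits exist on $\mathbb R^{5\times2}$ at every $u\ge K(1-\beta)$.

Together with Theorem 1, this shows that the worst-case global threshold of this iteration on quadratics is $\Theta(1-\beta)$. The gap of order $(1-\beta)^{-2}$ noted in [3] is thus a property of the algorithm. By Theorem 3, the same polynomial at a fixed scale converges for all $u<2$, although the two updates have the same gain bound and the same linearization at zero.

## 7. Conclusion

Momentum separates updates that a gain bound cannot distinguish. As $\beta\to1$, the global threshold shrinks like $1-\beta$ for the normalized iteration of Muon, and it stays at least $2$ for Lipschitz shapings. For monotone shapings with Nesterov momentum it grows like $1/(1-\beta)$, and these updates accelerate globally.

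Some questions remain. The constants of Theorem 6 are not explicit, so it does not decide the case $\beta=0.95$. The orbits in Theorems 4(b) and 6 use a suitably chosen $M_{-1}$, and we do not claim that they attract. We also do not claim that Theorem 3 is sharp at a fixed $\beta>0$, or that $u_\circ$ is sharp for $\beta>1/\sqrt2$.

# Appendix

**Organization.** Appendix A compares the results with earlier work and credits the techniques. Appendix B collects common tools. Appendices C to F prove the results of Sections 3 to 6 in order. Appendix G checks the hypotheses for the NS polynomials. Auxiliary symbols are local to each appendix.

## A. Relation to prior results

**Constant step sizes with momentum.** The gain formalism and the two-cycle argument at $\beta=0$ are from [2]. The proof of Theorem 1 refines the combination of descent and momentum tracking used by Li and Tan [3], whose theorem also covers nonconvex objectives. The value $u_\star$ is the classical linear stability limit of Nesterov's method and appears in [3] as a local condition. What Theorem 4 adds is its global validity for nonlinear updates. Li and Tan also report a linear rate for Soft Muon, due to De Oliveira et al., under a Polyak–Łojasiewicz condition and $\beta<1/\sqrt2$. The rate of [4] has a sharp constant and covers the normalized iteration, but it is local. Theorem 5 is global and concerns monotone shapings.

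**Potentials and energies.** Potentials for fixed-scale NS appear in [6, 8]. Their use as a kinetic energy follows Hamiltonian descent [9] and the Lion-$\mathcal K$ view of Muon [10]. Combining convexity inequalities with multipliers is the method of [11]; in Theorem 4(c) we apply it to both $f$ and $\phi$. On a quadratic, equation (5) below is a preconditioned momentum method for $\phi$, so the energy in Theorem 3 is related to those of [12, 13]. The cross term in Theorem 5 is a standard device for acceleration under quadratic growth [14].

**Nonconvergence.** The counterexamples of [2, 3, 5, 16] for polar and normalized NS updates use either a map that is discontinuous at zero or gradient noise. Theorem 6 has exact gradients and a positive offset. Rotating cycles of the heavy-ball method were constructed in [15] by designing a nonquadratic objective. Here the nonlinearity is prescribed, and only the Hessian is chosen.

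## B. Common tools

Write $f_t=f(X_t)$ and $\Phi_t=\Phi(N_t)$. We use $2\mu f_t\le\|G_t\|^2\le2Lf_t$, and the fact that $M_t$ and $N_t$ are convex combinations of $M_{-1},G_0,\dots,G_t$.

If $g$ is differentiable and both $g$ and $\frac K2\|\cdot\|^2-g$ are convex, then $\nabla g$ is $K$-Lipschitz and [18, Theorem 2.1.5]

$$g(Y)\ge g(X)+\langle\nabla g(X),Y-X\rangle+\frac1{2K}\|\nabla g(Y)-\nabla g(X)\|^2.\tag{2}$$

Put $\zeta=0$ if $\nu=1$, and $\zeta=\beta$ if $\nu=\beta$. Then (1) gives $N_t=(1+\zeta)M_t-\zeta M_{t-1}$, and hence

$$N_t-\beta N_{t-1}=(1-\beta)\big((1+\zeta)G_t-\zeta G_{t-1}\big),\qquad t\ge1.\tag{3}$$

**Lemma 7 (Recursion for the input).** *On a quadratic,*

$$G_t=N_t+\frac{N_{t+1}-N_t}{1-\beta}+(1+\zeta)\alpha H\Phi_t,\qquad t\ge0,\tag{4}$$

$$N_{t+1}-(1+\beta)N_t+\beta N_{t-1}=-\alpha(1-\beta)H\big((1+\zeta)\Phi_t-\zeta\Phi_{t-1}\big),\qquad t\ge1.\tag{5}$$

*Conversely, every nonzero periodic solution of (5) comes from a nonconstant periodic orbit of (1).*

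*Proof.* Insert $G_{t+1}-G_t=-\alpha H\Phi_t$ into (3) and into its first difference to get (4) and (5).

For the converse with $\beta=0$, take $G_0=N_0$. For $\beta>0$, define $G_0$ by (4) and $M_{-1}$ by $N_0=\nu\beta M_{-1}+(1-\nu\beta)G_0$. The trajectory from this state has the given $N_0$. It has the given $N_1$ by (4), and all later $N_t$ by (5). It is periodic by (4), and it is nonconstant because some $\Phi_t\ne0$. ∎

**Lemma 8 (Potential).** *If $h$ is $C$-Lipschitz, then $\nabla\phi=\Phi$ and both functions $\frac C2\|\cdot\|^2\pm\phi$ are convex. If $h$ is also nondecreasing, then $\phi$ is convex.*

*Proof.* By [17], if $k$ is continuous and nondecreasing with $k(0)=0$, then $N\mapsto\sum_i\int_0^{\sigma_i}k$ is convex and differentiable, with gradient $U\operatorname{diag}(k(\sigma_i))V^\top$. Apply this to $k(\sigma)=C\sigma\pm h(\sigma)$, and in the monotone case to $k=h$. ∎

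**Lemma 9 (Summability gives a linear rate).** *Let $e_t=\|G_t\|^2+\|M_{t-1}\|^2$. Suppose that every trajectory satisfies $\sup_tf_t<\infty$ and $\sum_{t\ge0}\|\Phi_t\|^2\le Ke_0$, with $K$ independent of the initial state. Then (1) converges linearly.*

*Proof.* This is Datko's argument. Fix a trajectory. Its inputs $N_t$ are bounded, so its gains are at least some $c>0$. Restarting at time $j$ gives $\sum_{t\ge j}\|N_t\|^2\le Ke_j/c^2$.

Since $(1+\zeta)M_t=N_t+\zeta M_{t-1}$, convexity gives $(1+\zeta)\|M_t\|^2\le\|N_t\|^2+\zeta\|M_{t-1}\|^2$. Summing yields $\sum_{t\ge j}\|M_t\|^2\le(K/c^2+\zeta)e_j$.

Also $(1-\beta)G_t=M_t-\beta M_{t-1}$. Hence $S_j:=\sum_{t\ge j}e_t\le K'e_j$, with $K'>1$ independent of $j$. It follows that $S_{j+1}=S_j-e_j\le(1-1/K')S_j$. ∎

## C. Proofs for a bounded gain

*Proof of Theorem 1.* Put $\Delta_t=G_t-M_{t-1}$, $m=1-\bar u/2\in(0,1)$, and

$$V_t=f_t+\frac{(1+m)\nu\beta}{2L}\|\Delta_t\|^2.$$

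Then $V_0\le\bar V$. We prove $V_{t+1}\le qV_t$ by induction. If $V_0,\dots,V_t\le\bar V$, then $\|N_t\|\le B$, so

$$\|\Phi_t\|^2\le C\langle N_t,\Phi_t\rangle,\qquad\langle N_t,\Phi_t\rangle\ge c\|N_t\|^2.$$

We have $G_t-N_t=\nu\beta\Delta_t$ and $\Delta_{t+1}=\beta\Delta_t+G_{t+1}-G_t$. Smoothness and Young's inequality give

$$f_{t+1}\le f_t-\alpha\langle N_t,\Phi_t\rangle+\frac{\nu\beta(1-\beta)}{2L}\|\Delta_t\|^2+\frac{\alpha^2L(1+\tau)}2\|\Phi_t\|^2,$$

$$\|\Delta_{t+1}\|^2\le\beta\|\Delta_t\|^2+\frac{\alpha^2L^2}{1-\beta}\|\Phi_t\|^2.$$

Combining these inequalities,

$$\mathcal D:=V_t-V_{t+1}\ge\alpha m\Big(1-\frac{u\tau}2\Big)\langle N_t,\Phi_t\rangle+\frac{m\nu\beta(1-\beta)}{2L}\|\Delta_t\|^2.\tag{6}$$

Let $\rho=\alpha c\mu m=\frac12u(2-\bar u)c\mu/(CL)$. If $\beta=0$, then (6) gives $\mathcal D\ge2\rho f_t$, as claimed.

Let $\beta>0$. The last term of (6) equals $\frac m{2L\tau}\|G_t-N_t\|^2$. Since $u\tau<1$, we have $1/(L\tau)\ge\alpha c$, and so

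$$\mathcal D\ge\frac{\alpha cm}2\big(\|N_t\|^2+\|G_t-N_t\|^2\big)\ge\frac{\alpha cm}4\|G_t\|^2\ge\frac\rho2f_t.$$

The last term of (6) also gives $V_t-f_t\le\frac{1+m}{m(1-\beta)}\mathcal D$. Using $\alpha c\mu\le u$ and $1-\beta+2\nu\beta\ge7/8$,

$$\rho(V_t-f_t)\le\frac{(1+m)u}{1-\beta}\mathcal D=\frac{2(1-m^2)}{1-\beta+2\nu\beta}\mathcal D\le3\mathcal D.$$

Therefore $\rho V_t\le5\mathcal D$, which is $V_{t+1}\le qV_t$. ∎

*Proof of Proposition 2.* We first choose the gain $r_t$ freely at each step, so that a step is a linear map of the state $(G_t,M_{t-1})$. Let $k$ be the number of $j\ge1$ with $\nu\beta^j>1/2$. By hypothesis there is $a>0$ with

$$\frac1u+\sum_{j=1}^k(1-\nu\beta^j)<\frac1a<\frac{k+1}2.$$

From the state $(1,1)$, prescribe $\alpha Lr_tN_t=a$ for $t=0,\dots,k$. Then $G_t=1-at$ and $N_t=1-a\sum_{j=1}^t(1-\nu\beta^j)>a/u$. Hence $0<r_t<C$ and $G_{k+1}<-1$. Fix $\Gamma>|M_k/G_{k+1}|$.

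A run of $\ell$ steps with gain zero maps $(G,M)$ to $(G,G+\beta^\ell(M-G))$. Call such a run, followed by the gains $r_0,\dots,r_k$, a round. For large $\ell$, a round started at a nonzero point $(G,M)$ of the cone $|M|\le\Gamma|G|$ has three properties:

- It ends in the interior of the cone.
- It multiplies $|G|$ by more than a fixed factor greater than one.
- It contains a step with $|N|>|G|/2$.

By homogeneity and compactness, these properties persist when each gain of the round ranges over a suitable small open interval inside $(c,C)$, for some $c>0$.

Repeat rounds from $(G_0,0)$, where $N_0\ne0$. The input $N_{t+1}$ is affine in $r_t$, with slope $-\alpha L(1-\nu\beta)N_t$. We can therefore choose each $r_t$ in its interval so that $|N_{t+1}|$ differs from all earlier values and $|N_{t+1}|\ge\epsilon|N_t|$, for a fixed $\epsilon>0$.

Then $|G|$ grows geometrically from round to round, and the distinct positive numbers $|N_t|$ tend to infinity. Choose a smooth $r:[0,\infty)\to[c,C]$, constant near zero, with $r(|N_t|)=r_t$. The shaping $h(\sigma)=\sigma r(\sigma)$ produces this trajectory. ∎

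## D. Proof for a bounded slope

*Proof of Theorem 3.* Put $D_t=N_{t+1}-N_t$ and $Q_t=\Phi_{t+1}-\Phi_t-CD_t$. By Lemma 8, (2) applies to $\frac C2\|\cdot\|^2-\phi$ with $K=2C$. Thus $\|Q_t\|\le2C\|D_t\|$ and

$$\phi(N_{t+1})+\frac{\|Q_t\|^2}{4C}\le\phi(N_t)+\langle\Phi_t,D_t\rangle+\frac C2\|D_t\|^2.\tag{7}$$

Let $a=C/(2(1-\beta))$. Since $u<2$, we can write $(\alpha(1-\beta)H)^{-1}=aI+A$ with $A\succ0$. Equation (5) becomes

$$\Phi_t=-(aI+A)(D_t-\beta D_{t-1})-\zeta(Q_{t-1}+CD_{t-1}).\tag{8}$$

Put $b=a\beta-C\zeta$. Use $a-C/2=a\beta$ and $-\zeta\langle Q_{t-1},D_t\rangle\le\|Q_{t-1}\|^2/(4C)+C\zeta^2\|D_t\|^2$ to get

$$\begin{aligned}\langle\Phi_t,D_t\rangle+\frac C2\|D_t\|^2\le{}&\frac{\|Q_{t-1}\|^2}{4C}-\Big(1-\frac\beta2\Big)\|D_t\|_A^2+\frac\beta2\|D_{t-1}\|_A^2\\&-(a\beta-C\zeta^2)\|D_t\|^2+b\langle D_{t-1},D_t\rangle.\end{aligned}$$

We have $|b|\le a\beta-C\zeta^2$, because $\zeta^2\le\zeta$ and $\zeta(1+\zeta)\le\beta/(1-\beta)$. The second line is therefore at most $\frac{|b|}2(\|D_{t-1}\|^2-\|D_t\|^2)$. By (7), the nonnegative quantity

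$$V_t=\phi(N_{t+1})+\frac{\|Q_t\|^2}{4C}+\frac\beta2\|D_t\|_A^2+\frac{|b|}2\|D_t\|^2$$

satisfies $V_t\le V_{t-1}-(1-\beta)\|D_t\|_A^2$ for $t\ge1$.

Since $\|\Phi(N)\|\le C\|N\|$, each of $V_0$, $\|D_0\|^2$, and $\|\Phi_0\|^2$ is at most a constant times $e_0$. Summing the decrease and using (8) gives $\sum_t(\|D_t\|^2+\|\Phi_t\|^2)\le Ke_0$.

By (4), $G_t-N_t$ is also square summable. As $\langle N_t,\Phi_t\rangle\ge0$,

$$f_{t+1}-f_t\le\alpha\|G_t-N_t\|\,\|\Phi_t\|+\tfrac12\alpha^2L\|\Phi_t\|^2.$$

The right side is summable, so $f_t$ is bounded and Lemma 9 applies. ∎

## E. Proofs for monotone shapings

In this appendix $\zeta=\beta$. Put $\delta=1-\beta$ and $\Lambda=1/(\alpha\delta C)=L/(\delta u)$, and define

$$P_t=\alpha\Phi_t,\qquad T=\frac\alpha\delta\phi,\qquad T_t=T(N_t),\qquad J_t=\frac{\langle P_t,N_t\rangle}\delta,\qquad\ell_t=f_t-\langle P_t,G_t\rangle.$$

Applying (2) to $\phi$ at the points $0$ and $N_t$, in both orders, gives

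$$\hat T_t:=T_t-\frac\Lambda2\|P_t\|^2\ge0,\qquad J_t\ge T_t+\frac\Lambda2\|P_t\|^2\ge\Lambda\|P_t\|^2.\tag{9}$$

**Lemma 10 (Energy inequality).** *For $t\ge1$, let $W_t=G_{t-1}-G_t$ and $R_t=f_t-\ell_{t-1}-\beta\langle P_t,W_t\rangle$. Then*

$$\ell_t+\beta T_t+\delta J_t+\frac{\beta\Lambda}2\|P_t-P_{t-1}\|^2\le\ell_{t-1}+\beta T_{t-1}+R_t,\tag{10}$$

*and for every $\theta\ge0$,*

$$R_t\le\frac L{2(1+2\theta)}\|(1+\theta)P_{t-1}-\beta P_t\|^2.\tag{11}$$

*Proof.* Pairing (3) with $P_t/\delta$ gives

$$\delta J_t+\frac\beta\delta\langle P_t,N_t-N_{t-1}\rangle=\langle P_t,G_t\rangle-\beta\langle P_t,W_t\rangle.$$

By (2) for $\phi$, we have $\frac1\delta\langle P_t,N_t-N_{t-1}\rangle\ge T_t-T_{t-1}+\frac\Lambda2\|P_t-P_{t-1}\|^2$. This proves (10).

Since $X_{t-1}-X_t=P_{t-1}$, inequality (2) for $f$ gives

$$f_t-\ell_{t-1}\le\langle P_{t-1},W_t\rangle-\frac{\|W_t\|^2}{2L},\qquad0\le\langle P_{t-1},W_t\rangle-\frac{\|W_t\|^2}L.$$

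Adding $\theta$ times the second inequality to the first yields

$$R_t\le\langle(1+\theta)P_{t-1}-\beta P_t,W_t\rangle-\frac{1+2\theta}{2L}\|W_t\|^2.$$

Maximizing over $W_t$ gives (11). ∎

*Proof of Theorem 4.* Let $S=(P_t+P_{t-1})/2$ and $D=(P_t-P_{t-1})/2$, and define

$$U_t=\ell_t+\beta T_t+\frac{\delta\Lambda}2\|P_t\|^2=\ell_t+\beta\hat T_t+\frac\Lambda2\|P_t\|^2.$$

We have $\|P_t\|^2=\|S\|^2+\|D\|^2+\frac12(\|P_t\|^2-\|P_{t-1}\|^2)$. So (9) and (10) imply

$$U_t+(1-\beta)\Lambda\|S\|^2+(1+\beta)\Lambda\|D\|^2\le U_{t-1}+R_t.\tag{12}$$

*(a)* On a quadratic, $R_t=\frac12\|P_{t-1}\|_H^2-\beta\langle P_t,HP_{t-1}\rangle$. Equivalently,

$$R_t=(\tfrac12-\beta)\|S\|_H^2+(\tfrac12+\beta)\|D\|_H^2-\tfrac14\big(\|P_t\|_H^2-\|P_{t-1}\|_H^2\big).$$

The condition $u<u_\star$ says that $(1+\beta)\Lambda>(\frac12+\beta)L$. It implies $\Lambda>L/2$, and hence $(1-\beta)\Lambda>(\frac12-\beta)_+L$.

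Put $V_t=U_t+\frac14\|P_t\|_H^2$. By (12), and because $\ell_t=f_{t+1}-\frac12\|P_t\|_H^2$, there is $\eta>0$ independent of the trajectory with

$$V_{t-1}-V_t\ge\eta(\|S\|^2+\|D\|^2)\ge\frac\eta2\|P_t\|^2,\qquad V_t\ge f_{t+1}.\tag{13}$$

Both $V_0$ and $\|P_0\|^2$ are at most a constant times $e_0$. Thus (13) gives the hypotheses of Lemma 9.

*(b)* The gain $h(\sigma)/\sigma$ is continuous, with limit $C$ at zero and limit $0$ at infinity. It therefore equals $Cu_\star/u$ at some $\sigma>0$. Take unit vectors $w,v$ with $Hw=Lw$, and put $N_t=(-1)^t\sigma wv^\top$. Both sides of (5) equal $-2(1+\beta)N_t$, so Lemma 7 gives a two-cycle.

*(c)* Put $a_\pm=1+\theta\pm\beta$ and $L'=L/(2(1+2\theta))$. Then (11) reads

$$R_t\le L'\Big(a_-^2\|S\|^2+a_+^2\|D\|^2-\frac{a_+a_-}2\big(\|P_t\|^2-\|P_{t-1}\|^2\big)\Big).$$

The condition $u<u_\circ$ says that $(1+\beta)\Lambda>L'a_+^2$. It implies $(1-\beta)\Lambda>L'a_-^2$, because

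$$(1-\beta)a_+^2-(1+\beta)a_-^2=2\beta(1-\beta^2-\theta^2)\ge0.$$

By (12), $V_t=U_t+\frac12L'a_+a_-\|P_t\|^2$ satisfies the first part of (13). Adding the two strict inequalities gives

$$\Lambda+L'a_+a_->\tfrac12L'(a_++a_-)^2=2L'(1+\theta)^2\ge L.$$

Hence $V_t\ge\ell_t+\frac L2\|P_t\|^2\ge f_{t+1}$, and Lemma 9 applies as before.

Finally, $\theta=\beta$ gives $u_\circ=u_\star$. For $\theta=\sqrt{1-\beta^2}$ we have $a_+^2=2(1+\theta)(1+\beta)$, so

$$\delta u_\circ=1+\frac\theta{1+\theta}\ge1+\frac\delta2\ge1+\frac\delta{2(1+2\beta)}=\frac34\delta u_\star.\qquad∎$$

*Proof of Theorem 5.* Replacing $f$ by $f/L$ and $h(\sigma)$ by $h(L\sigma)$, we may assume $L=1$. Then $\Lambda=1$ and $\delta\le1/5$. The gradient of $T$ is $\delta^{-2}$-Lipschitz and equals $P_t/\delta$ at $N_t$. We keep the energy $U_t$ from the previous proof.

*Step 1. The energy decreases.* Use (11) with $\theta=0$ and the identity

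$$\|P_{t-1}-\beta P_t\|^2=\delta\|P_{t-1}\|^2+\beta\|P_t-P_{t-1}\|^2-\beta\delta\|P_t\|^2.$$

Then (10) and (9) give

$$U_{t-1}-U_t\ge\delta J_t-\frac{\delta^2}2\|P_t\|^2\ge\frac78\delta J_t.\tag{14}$$

*Step 2. The energy controls the state.* By smoothness of $f$ and (9),

$$f_{t+1}\le U_t\le\ell_t+T_t\le\ell_t+J_t-\tfrac12\|P_t\|^2.\tag{15}$$

Since $N_0=\delta(1+\beta)G_0$, we have $(1+\beta)\langle P_0,G_0\rangle=J_0\ge T_0$ and $T_0\le(1+\beta)^2f_0$. Hence $U_0\le f_0+\frac\beta{1+\beta}T_0\le3f_0$. By (14) and (15), every $G_t$ and $M_t$ has norm at most $\sqrt{6f_0}$.

Put $Y_t=\beta M_t/\delta$. The lower bound on $h$, the identity $\beta M_t=N_t-\delta G_t$, and smoothness of $T$ give

$$\frac c{2C}\|Y_t\|^2\le T(\beta M_t)\le\hat T_t+\tfrac12\|P_t-G_t\|^2\le\frac{U_t}\beta.$$

The last step uses $U_t=(f_t-\frac12\|G_t\|^2)+\frac12\|P_t-G_t\|^2+\beta\hat T_t$, in which each term is nonnegative.

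Also $\|X_{t+1}-X_\star\|^2\le2U_t/\mu$. Thus $Z_t=\langle X_{t+1}-X_\star,Y_t\rangle$ satisfies

$$\delta|Z_t|\le2\delta\sqrt{\frac C{\beta c\mu}}\,U_t\le0.45\,U_t.\tag{16}$$

*Step 3. The cross term.* From $Y_t=\beta(Y_{t-1}+G_t)=N_t/\delta-G_t$ we get

$$Z_t-\beta Z_{t-1}=\beta\langle X_t-X_\star,G_t\rangle+\langle P_t,G_t\rangle-J_t.$$

By (2), $\langle X_t-X_\star,G_t\rangle\ge f_t+\frac12\|G_t\|^2$. Bound $f_t$ from below by (15), and then minimize over $G_t$:

$$\begin{aligned}Z_t-\beta Z_{t-1}&\ge\beta U_t+(1+\beta)(\langle P_t,G_t\rangle-J_t)+\tfrac\beta2(\|G_t\|^2+\|P_t\|^2)\\&\ge\beta U_t-(1+\beta)J_t-\Big(1+\frac1{2\beta}\Big)\|P_t\|^2\ \ge\ \beta U_t-\frac72J_t.\end{aligned}\tag{17}$$

*Step 4. Contraction.* Put $V_t=U_t-\frac{\beta\delta}4Z_t$. By (16), $0.88\,U_t\le V_t\le1.12\,U_t$. Adding $\delta/4$ times (17) to (14) gives

$$V_{t-1}-V_t\ge\frac\delta4(\beta U_t-\delta Z_t)\ge\frac{0.35\,\delta}4U_t\ge\frac\delta{13}V_t.$$

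Therefore $f_{t+1}\le U_t\le3.82\,(1+\delta/13)^{-t}f_0$. The claim follows since $3.82\,(1+1/65)<4$. ∎

## F. Proof of the nonconvergence theorem

We look for an orbit on which each of the two columns of $N_t$ rotates in its own plane. We first allow a nonsymmetric Hessian, for which the implicit function theorem supplies such orbits. We then tune the two radii so that the Hessian becomes symmetric.

*Proof of Theorem 6.* Dividing $X$, $M$, and $\alpha$ by $\varepsilon$, we may assume $\varepsilon=1$. Identify $\mathbb R^2$ with $\mathbb C$, and consider matrices

$$N=\begin{pmatrix}z_1&0\\0&z_2\end{pmatrix}\in\mathbb R^{4\times2},\qquad z_1,z_2\in\mathbb R^2\setminus\{0\}.$$

The singular values are $\sigma_j=|z_j|$, and $\Phi$ replaces $z_j$ by

$$F_j(z)=g_j(\sigma)\frac{z_j}{|z_j|},\qquad g_j(\sigma)=p\Big(\frac{\sigma_j}{1+|\sigma|}\Big),\qquad|\sigma|=\sqrt{\sigma_1^2+\sigma_2^2}.$$

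Let $p'$ change sign at $\varrho_*\in(0,1/\sqrt2)$. Define $R_*>0$ by $R_*/(1+\sqrt2R_*)=\varrho_*$, and put $r_*=p(\varrho_*)/R_*$. Both $\nabla g_1$ and $\nabla g_2$ vanish at $(R_*,R_*)$.

*Step 1. Solution operators.* Let $\mathcal X$ be the real Banach space of $L^\infty$ functions $y:\mathbb R\to\mathbb C$ with $y(x+\pi)=-y(x)$. Such functions have only odd Fourier modes. For real $\delta$, define

$$\mathcal I_\delta y(x)=\frac1{1+e^{-\delta\pi}}\int_0^\pi e^{-\delta s}y(x-s)\,ds,\qquad\mathcal G_\delta=-\mathcal I_0\mathcal I_\delta.$$

The operator $\mathcal I_\delta$ inverts $\partial_x+\delta$, so $w=\mathcal G_\delta y$ solves $w''+\delta w'=-y$. As an operator from $\mathcal X$ to $C^1$, $\mathcal G_\delta$ is bounded and smooth in $\delta$. In particular, it is compact on $\mathcal X$. Also $\mathcal G_0e^{imx}=m^{-2}e^{imx}$.

For the discrete counterpart, fix $\delta>0$ and put $T=\lceil\pi\delta/(1-\beta)\rceil$ and $\omega=\pi/T$. Then $\omega\le(1-\beta)/\delta$, and $(1-\beta)/\omega\to\delta$ as $\beta\to1$. Let $y_t$ be the mean of $y$ on $[t\omega,(t+1)\omega)$. Let $\mathcal J_by$ be the step function whose value on this interval is

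$$\frac\omega{1+b^T}\sum_{k=0}^{T-1}b^ky_{t-k}.$$

It satisfies $(\mathcal J_by)_t-b(\mathcal J_by)_{t-1}=\omega y_t$. With $\mathcal S$ the delay by $\omega$, define

$$\mathcal G^\beta=-\mathcal S\big((1+\zeta)I-\zeta\mathcal S\big)\mathcal J_1\mathcal J_\beta.$$

Then $w=\mathcal G^\beta y$ is a step function with

$$w_{t+1}-(1+\beta)w_t+\beta w_{t-1}=-\omega^2\big((1+\zeta)y_t-\zeta y_{t-1}\big).\tag{18}$$

As $\beta\to1$, we have $\max_{0\le k\le T}|\beta^k-e^{-\delta k\omega}|\to0$. The kernels of $\mathcal J_\beta$ and $\mathcal I_\delta$ are bounded by one, and at each $x$ they differ by a uniform $o(1)$ outside a set of length $2\omega$. Hence $\mathcal J_\beta\to\mathcal I_\delta$ in operator norm, and likewise $\mathcal J_1\to\mathcal I_0$. Since $\|(I-\mathcal S)\mathcal J_1\|\le\omega$,

$$\mathcal G^\beta\to\mathcal G_\delta\quad\text{in operator norm on }\mathcal X\text{, for both choices of }\zeta.\tag{19}$$

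*Step 2. Orbits for nonsymmetric matrices.* Let $\mathcal X_\perp\subset\mathcal X$ be the subspace on which the Fourier modes $\pm1$ vanish. Put $\xi_1=1$ and $\xi_2=i$. For $j=1,2$, consider

$$A_jz_j=\mathcal G\,F_j(z),\qquad z_j(x)=R_j\big(e^{ix}+\eta\xi_je^{-ix}\big)+w_j(x).\tag{20}$$

The unknowns are $w_j\in\mathcal X_\perp$ and real $2\times2$ matrices $A_j$. The parameters are $R\in\mathbb R^2$, $\eta\in\mathbb R$, and a bounded operator $\mathcal G$ on $\mathcal X$.

For $\eta=0$ and $\mathcal G=\mathcal G_0$, a solution is $w_j=0$ and $A_j=(g_j(R)/R_j)I$. Take $R=(R_*,R_*)$ as the base point. The equations are smooth near it, because $F$ is odd and is smooth where $z_1,z_2\ne0$.

Since $\nabla g_j=0$ at the base point, the linearization decouples in $j$. Perturbing $z_j$ by $v$ and $A_j$ by $E$ gives

$$\mathcal L(v,E)=R_*Ee^{ix}+r_*v-\frac{r_*}2\mathcal G_0\big(v-e^{2ix}\bar v\big).$$

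If $\mathcal L(v,E)=0$, the Fourier coefficients of $v$ satisfy

$$(2m^2-1)v_m+\overline{v_{2-m}}=0\qquad\text{for odd }m\text{ with }|m|\ge3.$$

Pairing $m$ with $2-m$ shows that

$$v_m=0\ \text{ for }m\notin\{-1,1,3\},\qquad v_3=-\overline{v_{-1}}/17.\tag{21}$$

Thus $\mathcal L$ is injective on $\mathcal X_\perp\times\mathbb R^{2\times2}$. The map $(v,E)\mapsto R_*Ee^{ix}+r_*v$ is an isomorphism from this space onto $\mathcal X$, and $\mathcal L$ is a compact perturbation of it. By the Fredholm alternative, $\mathcal L$ is invertible.

The implicit function theorem now gives a locally unique solution of (20), smooth in $(R,\eta,\mathcal G)$ on a neighborhood of the base point. Shrink the neighborhood so that $\|A_j-r_*I\|_2\le r_*/3$. Write $A_j=S_j+a_j\,i$, where $S_j$ is symmetric, $a_j\in\mathbb R$, and $i$ acts as a quarter turn. It remains to arrange $a_1=a_2=0$.

*Step 3. The antisymmetric parts.* Take $\mathcal G=\mathcal G_\delta$. By (20), $z$ depends smoothly on $(R,\eta,\delta)$ in $C^1$, and it solves

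$$A_j(z_j''+\delta z_j')+F_j(z)=0.$$

Pair this equation with $z_j'$ and integrate over $[0,2\pi]$. The term with $S_jz_j''$ integrates to zero, which leaves

$$-a_j\int\langle iz_j'',z_j'\rangle=\delta\int\langle S_jz_j',z_j'\rangle+\int g_j(\sigma)\,\sigma_j'.\tag{22}$$

Let $y_j=\partial_\eta|z_j|$ at $\eta=\delta=0$, and put $\Omega(R)=\int y_1y_2'$. At the base point, $v=\partial_\eta z_j$ satisfies (21) with $v_1=0$ and $v_{-1}=R_*\xi_j$. Since $y_j=\operatorname{Re}(e^{-ix}v)$, at that point

$$y_1=\tfrac{16}{17}R_*\cos2x,\qquad y_2=\tfrac{16}{17}R_*\sin2x.$$

Hence $\Omega>0$ near $(R_*,R_*)$.

Use $\varrho_j=R_j/(1+|R|)$ as coordinates, with inverse $R=\varrho/(1-|\varrho|)$. Fix a small square $\mathcal Q=[\varrho_*-\epsilon,\varrho_*+\epsilon]^2$ inside the neighborhood. Choose it so that $\Omega>0$ on $\mathcal Q$, and so that $p'(\varrho_*-\epsilon)$ and $p'(\varrho_*+\epsilon)$ have strictly opposite signs. Direct differentiation gives

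$$\partial_2g_1(R)=-\chi\,p'(\varrho_1),\qquad\partial_1g_2(R)=-\chi\,p'(\varrho_2),\qquad\chi=\frac{R_1R_2}{|R|(1+|R|)^2}>0.$$

Set $\delta=\gamma\eta^2$ with $\gamma>0$ fixed. Then $\sigma_j=R_j+\eta y_j+O(\eta^2)$ in $C^1$, uniformly on $\mathcal Q$. Since $\int\sigma_j'=\int y_jy_j'=0$,

$$\int g_j(\sigma)\sigma_j'=\int\big(g_j(\sigma)-g_j(R)\big)\sigma_j'=(-1)^{j-1}\eta^2\chi\,\Omega\,p'(\varrho_j)+O(\eta^3).$$

As $\eta\to0$, the differential equation shows that $z_j\to R_je^{ix}$ in $C^2$. So the first two integrals in (22) tend to $-2\pi R_j^2$ and $2\pi R_jg_j(R)$. Uniformly on $\mathcal Q$,

$$\frac{2\pi R_j^2\,a_j}{\eta^2}\ \longrightarrow\ 2\pi\gamma R_jg_j(R)+(-1)^{j-1}\chi\,\Omega\,p'(\varrho_j).$$

Choose $\gamma>0$ so small that, for each $j$, the second term dominates on the two sides $\varrho_j=\varrho_*\pm\epsilon$. Then fix a small $\eta>0$. Now $a_j$ has strictly opposite signs on these two sides, and $\delta=\gamma\eta^2>0$ depends only on $p$.

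*Step 4. The discrete orbit.* By (19) and compactness of $\mathcal Q$, the same signs hold for $\mathcal G=\mathcal G^\beta$ once $\beta\ge\beta_0$. The Poincaré–Miranda theorem states that a continuous map of a square into $\mathbb R^2$ has a zero if its $j$-th component has opposite signs on the $j$-th pair of opposite sides. Hence $a_1=a_2=0$ at some point of $\mathcal Q$.

At this point, $A_1$ and $A_2$ are symmetric with eigenvalues in $[2r_*/3,4r_*/3]$. By (20) and (18), the $z_j$ are step functions whose values form a nonzero $2T$-periodic solution of (5) for

$$H=\frac{\omega^2}{\alpha(1-\beta)}\operatorname{diag}\big(A_1^{-1},A_2^{-1}\big).$$

This matrix is positive definite with condition number at most $2$, and

$$u=\alpha C_pL\le\frac{3C_p\,\omega^2}{2r_*(1-\beta)}\le\frac{3C_p}{2r_*\delta^2}(1-\beta).$$

Lemma 7 completes the proof. ∎

## G. The Newton–Schulz polynomials

**Classical stages.** The polynomials $(3x-x^3)/2$ and $(15x-10x^3+3x^5)/8$ are increasing concave maps of $[0,1]$ onto itself, and so are their compositions. At a fixed scale they therefore satisfy the hypotheses of Theorems 4 and 5 with $C=p'(0)/\varepsilon$.

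**Sign change for Muon's polynomial.** The stage of [1] is $p_1(x)=3.4445x-4.7750x^3+2.0315x^5$, and $p$ is its $k$-fold composition. We use the following facts from the appendix of [2]. The stage is positive on $(0,\infty)$, maps $[0,1.25]$ into $[0,1.21]$, and satisfies $p_1(x)\le3.4445x$ there. Thus $C_p=p'(0)=3.4445^k$.

The derivative $p_1'$ is a quadratic in $x^2$ with $p_1'(0)>0>p_1'(0.6)$. It therefore has exactly one zero $x_1$ in $(0,0.6)$, and it changes sign there. The stage increases on $[0,x_1]$, and $p_1(x_1)\ge p_1(0.6)>1$. So we can define $x_{j+1}\in(0,x_1)$ by $p_1(x_{j+1})=x_j$. By the chain rule, $p'$ changes sign at $x_k<0.6<1/\sqrt2$, as Theorem 6 requires.

**Slope of Muon's polynomial.** The same quadratic gives three bounds: $|p_1'|\le3.4445$ on $[0,1.18]$, $|p_1'|\le4.3$ on $[1.18,1.21]$, and $|p_1'|\le1.7$ on $[0.4,1]$. Moreover, $p_1<1.1$ on $[0,0.4]\cup[1,1.21]$.

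Expand $p'(x)$ by the chain rule for $x\in[0,1]$. Every factor with argument above $1.18$ is immediately preceded by a factor with argument in $[0.4,1]$. Since $1.7\cdot4.3<3.4445^2$, we obtain $|p'|\le3.4445^k=C_p$ on $[0,1]$. Hence Theorem 3 applies at a fixed scale with $C=C_p/\varepsilon$.
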